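# THE LIKELIHOOD RATIO TEST FOR GENERAL MIXTURE MODELS: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azaïs, Gassiat and Mercadier expanded the likelihood ratio test (LRT) statistic of a possibly non-identifiable model whose normalized scores form a Donsker class with a square integrable envelope. We find the exact conditions for this expansion. Under standing assumptions weaker than theirs, it holds if and only if the model is Chernoff regular and the score process is asymptotically equicontinuous *from above*. No condition that is insensitive to the sign of the scores can be necessary and sufficient. For convex models whose density ratios have sup-norm entropy $O(u^{-\alpha})$ with $\alpha<1$, we also prove convergence to the Gaussian limit, finite or not, with no assumption on the scores. This fails for $\alpha=1$.

**Mathematics Subject Classification.** 62F05, 62G20, 60F17, 60G15.

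*Keywords and phrases.* Likelihood ratio test, mixture models, Donsker class, contraction principle, chaining.

## 1. INTRODUCTION

### 1.1. Motivations and aims

Let $\mathcal F$ be a set of densities with respect to a measure $\mu$, and let $X_1,\dots,X_n$ be i.i.d. with density $p_0\in\mathcal F$. The main examples are mixtures $\int p_\gamma(\cdot|z)\,dG(z)$, with mixing distribution $G$ and structural parameter $\gamma$. Calibrating the LRT requires the asymptotic behaviour of

$$\lambda_n=\sup_{p\in\mathcal F}L_n(p),\qquad L_n(p)=\sum_{i=1}^n\log\frac p{p_0}(X_i).$$

Following Dacunha-Castelle and Gassiat [7], Gassiat [9] and Liu and Shao [14], Azaïs, Gassiat and Mercadier [1, Th. 1] proved that

$$\lambda_n=\tfrac12\sup_{d\in\mathcal D}(\mathbb G_nd)_+^2+o_{\mathbb P}(1),\tag{1.1}$$

where $\mathbb G_n$ is the empirical process and $\mathcal D$ is the set of limiting normalized scores. Their main hypothesis is that the normalized scores near $p_0$ form a Donsker class with a square integrable envelope. Their partial converse says that $\lambda_n$ diverges when the isonormal process is unbounded on $\mathcal D$.

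As far as we know, the gap between these two statements has remained. The most recent general theorem for mixtures, due to Zhang and Volgushev [18, Th. 2.4], treats star-shaped models and keeps both the Donsker and the envelope hypotheses. We prove three results about this gap.

- Theorems 1 and 2 give necessary and sufficient conditions. The sufficiency parts contain the theorems of [1] and [18], with the envelope hypothesis deleted.
- Proposition 2 gives two mixture models whose scores differ only by a sign and a symmetry of the sample space. The limit theorem holds for one and fails for the other. Neither score set is Donsker.
- Theorem 3 shows that an entropy bound on the model itself, before normalization, makes every empirical process condition on the scores superfluous. The range of exponents is optimal.

### 1.2. Intuition

A maximum is disturbed only by upward fluctuations. So the relevant property should be that $L_n$ has no upward spikes near the tangent cone, and one would like to read this on the linear score process.

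The usual way of removing the logarithm is symmetrization followed by contraction. It is useless here, because symmetrization turns harmless downward spikes into upward ones. We use instead a contraction principle for *monotone* maps, which needs no symmetrization.

For necessity, a spike might seem harmless when it lies far from the maximizer. However, adding $O(\sqrt n)$ suitably drawn observations moves the maximizer to any prescribed point of the cone. This leaves the spike intact, and the new sample is contiguous to an ordinary one. Every spike is therefore visible in $\lambda_n$.

### 1.3. Related questions

Approximation by a cone goes back to Chernoff [4]. One-sided conditions on a criterion function are familiar as sufficient conditions in the theory of epi-convergence [10, 12]. Here the condition bears on the scores, and it is also necessary. Recent work treats Gaussian and Poisson mixtures [18, 19], singular information at boundary points [8], and the bootstrap [16].

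Soft maxima are a standard tool for Gaussian approximation [5]. Chaining in two norms bounds empirical suprema up to constants [15], and it is used to compare expected maxima in [6]. Theorem 3 requires the exact law when the limit process may be discontinuous. For this we nest soft maxima along a chaining tree, in a recursion like that of Ruelle's cascades.

### 1.4. Roadmap

Section 2 proves the characterization. Section 3 specializes it to star-shaped models and gives the two examples. Section 4 treats smooth models. Auxiliary proofs are collected in Section 5.

## 2. ASYMPTOTICS FOR THE LRT STATISTIC

Put $P=p_0\mu$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$. Write $S_nf=\sum_{i\le n}(f(X_i)-Pf)$ and $\mathbb G_n=S_n/\sqrt n$. Let $W$ be the isonormal process on $L^2(P)$, always taken separable. The letter $K$ denotes constants.

For measurability, we suppose that every $p\in\mathcal F$ is a pointwise limit of a sequence from a fixed countable set $\mathcal F_0\subset\mathcal F$ containing $p_0$. By Scheffé's lemma, suprema over Hellinger-open sets may then be computed on $\mathcal F_0$. Elsewhere, outer probability is understood.

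Define

$$H^2(p)=\int(\sqrt p-\sqrt{p_0})^2d\mu,\qquad h_p=\sqrt{p/p_0}-1,\qquad u_{n,p}=2\sqrt n\,h_p.$$

Thus $Ph_p=-H^2(p)/2$ and $\|h_p\|\le H(p)$. Let $\mathcal D$ be the set of $L^2(P)$ limits of sequences $h_{p_k}/H(p_k)$ with $0<H(p_k)\to0$.

**Assumption 1.** *Such sequences exist, and each has a subsequence converging to a vector of norm one. The process $W$ has continuous paths on $\mathcal D$.*

This assumption involves only the Hilbert geometry of the model. It makes $\mathcal D$ a compact set of centered functions. Set

$$\mathcal K=\{td:t\ge0,\ d\in\mathcal D\},\qquad \mathcal K_C=\{v\in\mathcal K:\|v\|\le C\}.$$

Uniformly over those $p$ for which $\|u_{n,p}\|$ stays bounded,

$$\operatorname{dist}(u_{n,p},\mathcal K)\to0,\qquad 2\sqrt nH(p)-\|u_{n,p}\|\to0.\tag{2.1}$$

The next assumption deals with distant densities. Let $M_r=\sup\{p/p_0:H(p)<r\}$.

**Assumption 2.** *At least one of the following holds.*

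*(i) $\mathcal F$ is star-shaped: $(1-t)p_0+tp\in\mathcal F$ for all $p\in\mathcal F$ and $t\in[0,1]$.*

*(ii) For all $\epsilon>0$, $\mathbb P(\sup_{H(p)>\epsilon}L_n(p)>0)\to0$. For some $b$, $P(\log M_r-b)_+^2=O(r^2)$ as $r\to0$.*

*(iii) The maximum is localized at the parametric rate:*

$$\lim_{C\to\infty}\limsup_n\mathbb P\Big(\sup_{H(p)>C/\sqrt n}L_n(p)>0\Big)=0.\tag{2.2}$$

Put $Q_n(v)=\mathbb G_nv-\|v\|^2/2$, $Q(v)=W(v)-\|v\|^2/2$ and

$$\lambda=\sup_{\mathcal K}Q=\tfrac12\sup_{\mathcal D}W_+^2.$$

Fix a dense sequence $(d_j)$ in $\mathcal D$ and let $\lambda_{n,k}=\frac12\max_{j\le k}(\mathbb G_nd_j)_+^2$. Since elements of $\mathcal D$ are only defined almost everywhere, we state the expansion as follows.

**(E)** For every $\eta>0$, $\ \lim_k\limsup_n\mathbb P(|\lambda_n-\lambda_{n,k}|>\eta)=0$.

When $\mathcal D$ is Donsker, (E) is equivalent to (1.1).

Let $\mathcal F_n(v,\delta)=\{p\in\mathcal F:\|u_{n,p}-v\|<\delta\}$. For finite $\mathcal V\subset\mathcal K$, define

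$$\omega_n(\mathcal V,\delta)=\max_{v\in\mathcal V}\ \sup_{p\in\mathcal F_n(v,\delta)}\big(\mathbb G_n(u_{n,p}-v)\big)_+,$$

an empty supremum being $0$ here. Our two conditions are Chernoff regularity and equicontinuity from above.

**(A)** For every $v\in\mathcal K$ there are $p_n\in\mathcal F$ with $u_{n,p_n}\to v$.

**(U)** For every $C$, $\ \displaystyle\lim_{\delta\to0}\ \sup_{\mathcal V\subset\mathcal K_C\text{ finite}}\ \limsup_n\mathbb E[\omega_n(\mathcal V,\delta)\wedge1]=0$.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent:*

*(a) (E) holds;*

*(b) (A) holds and $\lambda_n$ converges in distribution to $\lambda$;*

*(c) (A) and (U) hold.*

We use three classical facts.

**(F1)** If $\sqrt n(\sqrt{p_n}-\sqrt{p_0})\to\frac12v\sqrt{p_0}$ in $L^2(\mu)$, then $L_n(p_n)=Q_n(v)+o_{\mathbb P}(1)$ [17, Lem. 3.10.11]. By (2.1), this applies when $u_{n,p_n}\to v$.

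**(F2)** Let $\mathbb H$ be the closed span of $\mathcal D$. The support of the law of $W$ in $C(\mathcal D)$ is the closure of $\{\langle\cdot,w\rangle:w\in\mathbb H\}$ [2, Th. 3.6.1].

**(F3)** If $Z=\sup_fS_nf$ over a countable class with $|f-Pf|\le b$, then $\operatorname{Var}Z\le n\sup_f\|f\|^2+2b\,\mathbb EZ$ [3, Th. 11.10].

We also need two lemmas, proved in Section 5. For a countable class $\mathcal H$, write $m_n(\mathcal H)=\mathbb E\sup_{\mathcal H}S_nf$ and $\sigma(\mathcal H)=\sup_{\mathcal H}\|f\|$. There is no absolute value in $m_n$.

**Lemma 1.** *If $\phi$ is nondecreasing and $L$-Lipschitz with $\phi(0)=0$, then*

$$m_n(\phi\circ\mathcal H)\le4L\big(m_n(\mathcal H)+\sqrt n\,\sigma(\mathcal H)\big).$$

Fix $c>0$ and let $\tau$ be the projection of $\mathbb R$ onto $[-c,c]$. Call $\psi:\mathbb R\to[-\infty,\infty)$ *admissible* if it is nondecreasing, vanishes at $0$, and has difference quotients in $[1/2,2]$ on $[-c,c]$.

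**Lemma 2.** *Let $n\to\infty$ along any subsequence. Let $\mathcal H_n\ni0$ be countable classes with $n\sigma^2(\mathcal H_n)\to0$, and let $\psi_n$ be admissible. Then*

$$Y_n(\psi_n):=\sup_{f\in\mathcal H_n}\Big[\sum_{i\le n}\psi_n(f(X_i))-nP\psi_n(\tau f)\Big]$$

*tends to $0$ in probability if and only if*

$$nP\Big(\sup_{\mathcal H_n}f>c\Big)\to0\quad\text{and}\quad m_n(\tau\circ\mathcal H_n)\to0.\tag{2.3}$$

*In particular, this property does not depend on the choice of $(\psi_n)$.*

*Proof of Theorem 1.* Define $\omega'_n$ and (U′) like $\omega_n$ and (U), with $L_n(p)-Q_n(v)$ in place of $\mathbb G_n(u_{n,p}-v)$.

**Step 1: (U) and (U′) are equivalent.** Suppose that exactly one of them holds. Then there are $C$, $\delta_k\to0$, finite sets $\mathcal V_k\subset\mathcal K_C$ and integers $n_k$ such that, along $(n,\mathcal V,\delta)=(n_k,\mathcal V_k,\delta_k)$, exactly one of $\omega_n$ and $\omega_n'$ tends to $0$ in probability. The $n_k$ may be chosen to grow as fast as we wish. So the remainders below, which vanish for fixed $\mathcal V$, may be assumed to vanish along this sequence.

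Take $c=1/4$ and set

$$a_v=\frac v{2\sqrt n}1_{|v|\le\sqrt n/2},\qquad\mathcal H_n=\{0\}\cup\{h_p-a_v:v\in\mathcal V,\ p\in\mathcal F_n(v,\delta)\cap\mathcal F_0\}.$$

Then $|a_v|\le1/4$, $nPa_v\to0$ and $n\sigma^2(\mathcal H_n)\to0$. The law of large numbers and Taylor's formula give

$$\sum_ia_v^2(X_i)=\frac{\|v\|^2}4+o_{\mathbb P}(1),\qquad 2\sum_i\log(1+a_v(X_i))=\mathbb G_nv-\frac{\|v\|^2}4+o_{\mathbb P}(1).$$

For $f=h_p-a_v$, (2.1) gives $nPf=-\|v\|^2/8+o(1)$. Let $\ell(a,t)=\log(1+t/(1+a))$, with value $-\infty$ when $t\le-1-a$. Uniformly in $(v,p)$,

$$\begin{aligned}L_n(p)-Q_n(v)&=2\Big[\sum_i\ell(a_v(X_i),f(X_i))-nPf\Big]+o_{\mathbb P}(1),\\ \mathbb G_n(u_{n,p}-v)&=2S_nf+o_{\mathbb P}(1).\end{aligned}\tag{2.4}$$

Choose $\epsilon_n\to0$ with $n\sigma^2(\mathcal H_n)/\epsilon_n\to0$, and define

$$\psi_n^+(t)=\sup_{|a|\le1/4}[\ell(a,t)-\epsilon_na^2],\qquad\psi_n^-(t)=\inf_{|a|\le1/4}[\ell(a,t)+\epsilon_na^2].$$

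For $|a|,|t|\le1/4$ we have $\partial_t\ell\in[2/3,2]$ and $|\ell(a,t)-t|\le2|at|+t^2$. Hence $\psi_n^\pm$ are admissible, and $|\psi^\pm_n(t)-t|\le(1+1/\epsilon_n)t^2$ on $[-c,c]$. Since $|t-\tau t|\le4t^2$, both $nP\psi_n^\pm(\tau f)$ and $nP\tau f$ equal $nPf+o(1)$, uniformly on $\mathcal H_n$. Thus (2.4) yields

$$2Y_n(\psi_n^-)-o_{\mathbb P}(1)\le\omega_n'\le2Y_n(\psi_n^+)+o_{\mathbb P}(1),\qquad\omega_n=2Y_n(\mathrm{id})+o_{\mathbb P}(1).$$

By Lemma 2, $\omega_n\to0$ in probability if and only if $\omega_n'$ does. This is a contradiction.

**Step 2: upper bounds.** Assume (U). Let $\mathcal K'\subset\mathcal K$ be compact, and let $\mathcal G_n\subset\mathcal F$ satisfy $\sup_{\mathcal G_n}\operatorname{dist}(u_{n,p},\mathcal K')\to0$. If $\mathcal V$ is a finite $\delta/2$-net of $\mathcal K'$, then for large $n$

$$\sup_{\mathcal G_n}L_n\le\max_{\mathcal V}Q_n+\omega_n'(\mathcal V,\delta).$$

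The analogous bound holds for $\mathbb G_nu_{n,p}$. Letting $n\to\infty$ and then $\delta\to0$, we get

$$\begin{aligned}\limsup_n\mathbb P\big(\sup_{\mathcal G_n}L_n\ge x\big)&\le\mathbb P\big(\max_{\mathcal K'}Q\ge x\big),\\ \limsup_n\mathbb P\big(\sup_{\mathcal G_n}\mathbb G_nu_{n,p}\ge x\big)&\le\mathbb P\big(\max_{\mathcal K'}W\ge x\big).\end{aligned}\tag{2.5}$$

In Section 5 we deduce the following from (2.5).

**Proposition 1.** *Assumptions 1 and 2, together with (U), imply (2.2).*

Combining (2.2) and (2.5) gives $\limsup_n\mathbb P(\lambda_n\ge x)\le\mathbb P(\lambda\ge x)$.

**Step 3: (c) implies (b), and (b) implies (a).** Under (A), apply (F1) to fine finite grids on the rays through $d_1,\dots,d_k$. This gives

$$\lambda_n\ge\lambda_{n,k}-o_{\mathbb P}(1)\quad\text{for every }k.\tag{2.6}$$

Together with Step 2, this shows that (c) implies (b). Under (b), (2.6) gives

$$\mathbb E|\arctan\lambda_n-\arctan\lambda_{n,k}|\longrightarrow\mathbb E\arctan\lambda-\mathbb E\arctan\big(\tfrac12\max_{j\le k}W(d_j)_+^2\big).$$

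The right side tends to $0$ as $k\to\infty$. Since $\lambda_n$ is tight, (E) follows.

**Step 4: (E) implies (U).** Fix a finite $\mathcal V\subset\mathcal K_C$ and $\delta,\eta>0$. On the event $E_n=\{\omega_n'(\mathcal V,\delta)>\eta\}$, choose measurably $\hat v_n\in\mathcal V$ and $\hat p_n\in\mathcal F_n(\hat v_n,\delta)\cap\mathcal F_0$ that witness it. Off $E_n$, put $\hat v_n=0$ and $\hat p_n=p_0$. In both cases

$$L_n(\hat p_n)\ge Q_n(\hat v_n)+\eta1_{E_n}.$$

Let $\hat u_n=u_{n,\hat p_n}$. By (2.1), there is a subsequence attaining $\limsup\mathbb P(E_n)$ along which

$$\big(1_{E_n},\hat v_n,\hat u_n,(\mathbb G_ng)_{g\in\mathcal V\cup\{d_j\}}\big)\Longrightarrow\big(\xi,\hat v,\hat u,(W(g))_g\big).$$

Here $\hat u\in\mathcal K$ and $\|\hat u-\hat v\|\le\delta$. Extend this copy of $W$ to $\mathcal K$ by continuity and homogeneity.

Fix a bounded centered function $w$ and a number $a>\|w\|_\infty$. Let $N=n+\lceil2a\sqrt n\rceil$. We build a sample of size $N$ as follows. Mark each position independently with probability $a/\sqrt n$, and fill the marked positions with independent draws from $(1+w/a)P$. Fill the unmarked positions, in order, with $X_1,\dots,X_n$ and then with fresh draws from $P$.

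The new sample is i.i.d. with law $(1+w/\sqrt n)P$. Its density with respect to $P^N$ has second moment $(1+\|w\|^2/n)^N$, which is bounded. By the Cauchy–Schwarz inequality, (E) holds for the new sample too. We mark its statistics with a star.

The number of marks is $a\sqrt n(1+o_{\mathbb P}(1))$. So, with probability tending to one, the new sample consists of the old one and $N-n$ added points $X_l'$. Computing means and variances given the marks, we find that if $\|g\|=O(1)$ and $Pg=o(1)$, then uniformly

$$n^{-1/2}\sum_lg(X_l')=\langle g,w\rangle+o_{\mathbb P}(1),\qquad n^{-1}\sum_lg^2(X_l')=o_{\mathbb P}(1).$$

Apply this to $d_j$. Apply it also, conditionally on the old sample, to $\hat u_n$, for which $P\hat u_n=-\sqrt nH^2(\hat p_n)\to0$. Since $\log(\hat p_n/p_0)=2\log(1+\hat u_n/(2\sqrt n))$, we obtain

$$\mathbb G_N^*d_j=\mathbb G_nd_j+\langle d_j,w\rangle+o_{\mathbb P}(1),\qquad\lambda_N^*\ge Q_n(\hat v_n)+\eta1_{E_n}+\langle\hat u_n,w\rangle-o_{\mathbb P}(1).$$

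Now use (E), letting $n\to\infty$ and then $k\to\infty$. Almost surely,

$$\tfrac12\max_{d\in\mathcal D}\big(W(d)+\langle d,w\rangle\big)_+^2\ge Q(\hat v)+\eta\xi+\langle\hat u,w\rangle.\tag{2.7}$$

Both sides are continuous in $w$, and $\mathbb H$ lies in the closure of a countable set of bounded centered functions. So, almost surely, (2.7) holds for all $w\in\mathbb H$ simultaneously.

By (F2), there are almost surely $w_k\in\mathbb H$ with $\langle\cdot,w_k\rangle\to W$ uniformly on $\mathcal D$. Take $w=\hat u-w_k$ in (2.7) and let $k\to\infty$. This gives

$$\tfrac12\|\hat u\|^2\ge Q(\hat v)+\eta\xi+\|\hat u\|^2-W(\hat u),$$

that is, $Q(\hat u)\ge Q(\hat v)+\eta\xi$. Therefore

$$\limsup_n\mathbb P(E_n)\le\mathbb P\Big(\sup\big\{Q(u)-Q(v):v\in\mathcal K_C,\ u\in\mathcal K,\ \|u-v\|\le\delta\big\}\ge\eta\Big).$$

This bound does not depend on $\mathcal V$, and it tends to $0$ with $\delta$. Hence (U′) holds, and so does (U).

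**Step 5: (E) implies (A).** Otherwise $\mathcal F_n(v,2\delta)$ is empty along a subsequence, for some $v\in\mathcal K$ and $\delta>0$. Let

$$\lambda'=\sup\{Q(u):u\in\mathcal K,\ \|u-v\|\ge\delta\}.$$

Since $p_0\in\mathcal F$, we have $\|v\|\ge2\delta$, so $0\le\lambda'\le\lambda$. By Steps 4 and 2, $\limsup\mathbb P(\lambda_n\ge x)\le\mathbb P(\lambda'\ge x)$ along the subsequence. As (E) implies $\lambda_n\Rightarrow\lambda$, it follows that $\lambda'=\lambda$ almost surely.

However, if $|W-\langle\cdot,v\rangle|\le\epsilon$ on $\mathcal D$, then

$$\big|Q(u)-\tfrac12\|v\|^2+\tfrac12\|u-v\|^2\big|\le\epsilon\|u\|\quad\text{on }\mathcal K.$$

For small $\epsilon$ this forces $\lambda'<Q(v)\le\lambda$. By (F2) this event has positive probability, a contradiction. □

**Corollary 1.** *Suppose that every $p$ vanishes where $p_0$ does, as is implicit in [1]. Suppose that $\{\log p\}$ is Glivenko–Cantelli, that the closure of $\{h_p/H(p):0<H(p)\le\epsilon_0\}$ is Donsker, and that the scores of submodels differentiable in quadratic mean are dense in $\mathcal D\neq\emptyset$. Then (1.1) holds. No square integrable envelope is needed.*

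*Proof.* The Donsker property gives Assumption 1 and (U). The submodels give (A). The Glivenko–Cantelli property gives the first part of Assumption 2(ii), because the Kullback–Leibler divergence dominates $H^2$. Finally, the envelope $F$ of a Donsker class with bounded means satisfies $P(F>t)=o(t^{-2})$ [17, Cor. 2.3.13]. Since $M_r\le(1+rF)^2$,

$$P(\log M_r-1)_+^2\le Kr^2\int_1^\infty\frac{y-1}{(e^{y/2}-1)^2}\,dy=O(r^2).\qquad\square$$

**Remark 1.** If (E) holds for two nested models, the LRT statistic converges in distribution to $\sup_{\mathcal D_2}W_+^2-\sup_{\mathcal D_1}W_+^2$, with the same process $W$ in both terms.

## 3. ONE DISTRIBUTION AGAINST ANY MIXTURE

### 3.1. General result

The set of all mixtures of a given kernel is convex, hence star-shaped. For such models it is convenient to use chi-square scores.

**Assumption 3.** *$\mathcal F\ne\{p_0\}$, every $p\in\mathcal F$ vanishes where $p_0$ does, and $g_p=p/p_0-1\in L^2(P)$.*

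Let $\mathcal S=\{g_p/\|g_p\|:g_p\ne0\}$. We call $\mathcal S$ *pregaussian* if $\overline{\mathcal S}$ is compact and $W$ is continuous on it. Let $(\mathrm U_\chi)$ be condition (U) with $\mathbb G_n(\sqrt ng_p-v)$ in place of $\mathbb G_n(u_{n,p}-v)$.

**Theorem 2.** *Let $\mathcal F$ be star-shaped and satisfy Assumption 3, with $\mathcal S$ pregaussian. Then $\lambda_n\Rightarrow\frac12\sup_{\mathcal S}W_+^2$ if and only if $(\mathrm U_\chi)$ holds, and in that case (E) holds. In particular, it suffices that $\mathcal S$ be Donsker.*

*Proof.* Let $H(p_k)\to0$. Write $g_{p_k}=t_ks_k$ with $s_k\in\mathcal S$, and pass to a subsequence with $s_k\to s$. Since $t_kP|s_k|\le2H(p_k)$, we have $t_k\to0$. Hence $2h_{p_k}/t_k=2s_k/(1+\sqrt{1+t_ks_k})\to s$ in $L^2(P)$. Compactness of $\overline{\mathcal S}$ alone thus gives

$$\|2h_p-g_p\|=o(\|g_p\|)\quad\text{as }H(p)\to0.\tag{3.1}$$

So $\mathcal D\subset\overline{\mathcal S}$. The segments from $p_0$ show that $\mathcal D=\overline{\mathcal S}$, and that Assumption 1 and (A) hold. By Theorem 1 and Step 1, convergence is equivalent to (U′).

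Now repeat Step 1 with $a_v=n^{-1/2}v1_{|v|\le\sqrt n/4}$ and $f=g_p-a_v$. By (3.1), $n\sigma^2(\mathcal H_n)\to0$. Also $nPf\to0$ and $\sum_i\log(1+a_v(X_i))=Q_n(v)+o_{\mathbb P}(1)$. So (2.4) holds with $\sqrt ng_p$ for $u_{n,p}$ and without the factors $2$. The rest is unchanged and shows that (U′) is equivalent to $(\mathrm U_\chi)$.

Finally, if $\mathcal S$ is Donsker, so are bounded parts of the cone it generates. Their asymptotic equicontinuity gives $(\mathrm U_\chi)$. □

### 3.2. Application to two mirror families

Fix integers $\kappa_j\ge\kappa$ for $j\ge1$. Under $P=\mu$, let $x=(s,y_1,y_2,\dots)$ have independent coordinates, with $s$ uniform on $\{-1,1\}$ and $y_j$ uniform on $\{1,\dots,\kappa_j4^j\}$. For each subset $A$ of the latter set with $4^j$ elements, put

$$w_{j,A}=2^{-j}\big(1_A(y_j)-1/\kappa_j\big).$$

Let $\mathcal F^\pm$ be the set of finite mixtures of $p_0=1$ and the densities $1+2^{-j}(s\pm w_{j,A})$.

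The map $g\mapsto-g(-s,y)$ exchanges the two sets $\{g_p\}$. The two score sets therefore have the same covering numbers, bracketing numbers and envelope moments. One is Donsker if and only if the other is.

**Proposition 2.** *Let $\kappa$ be large enough.*

*(i) For $\mathcal F^+$, $W$ is bounded on $\mathcal S$, but $\lambda_n$ does not converge in distribution to $\frac12\sup_{\mathcal S}W_+^2$.*

*(ii) If $\kappa_j\to\infty$, both score sets are pregaussian and neither is Donsker. Yet (E) holds for $\mathcal F^-$.*

*(iii) If $\kappa_j\equiv\kappa$, the covering numbers satisfy $\log N(u,\{g_p\},\|\cdot\|_\infty)=O(1/u)$.*

*Proof.* There are at most $(e\kappa_j)^{4^j}$ sets $A$ at level $j$. For $f\ge0$ and $t\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ on $[0,\infty)$ gives $\mathbb Ee^{-t\mathbb G_nf}\le e^{t^2Pf^2/2}$. Hence, for every $n$, each of

$$\max_AW(w_{j,A}),\qquad\max_A(-W(w_{j,A})),\qquad\max_A(-\mathbb G_nw_{j,A})$$

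exceeds $\eta$ with probability at most $\pi_j(\eta)=(e\kappa_je^{-\eta^2\kappa_j/2})^{4^j}$. Every $g_p$ has the form $t(s\pm w)$, with $w$ a convex combination of the $w_{j,A}$, and $\|s\pm w\|\ge1$.

(i) For large $\kappa$ the sum $\sum_j\pi_j(1/4)$ is arbitrarily small. So $W$ is bounded on $\mathcal S$, and

$$\mathbb P\big(\tfrac12\sup_{\mathcal S}W_+^2\ge\tfrac14\big)\le\mathbb P\big(W(s)\ge2^{-1/2}-\tfrac14\big)+\sum_j\pi_j(\tfrac14)<\tfrac12.$$

For $n=4^j$, choose $A$ containing all observed values of $y_j$. The corresponding density has $L_n=\mathbb G_ns+1/2-1/\kappa_j+o(1)$. Thus $\liminf_j\mathbb P(\lambda_{4^j}\ge1/4)\ge1/2$, which excludes convergence.

(ii) Now $\sum_j\pi_j(\eta)<\infty$ for every $\eta>0$. Let $\Pi_J$ be the orthogonal projection onto the span of $s$ and the $w_{j,A}$ with $j\le J$. If $u=t(s\pm w)$ and $\|u\|\le C$, then $\pm(u-\Pi_Ju)$ is a combination of the $w_{j,A}$, $j>J$, with nonnegative weights of sum at most $C$. So $u-\Pi_Ju\to0$ and, almost surely, $W(u-\Pi_Ju)\to0$, both uniformly in such $u$. Hence the score sets are pregaussian.

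For $\mathcal F^-$, take $v\in\mathcal V\subset\mathcal K_C$ and $u=\sqrt ng_p$ with $\|u-v\|\le2\delta\le1$. Write

$$\mathbb G_n(u-v)=\mathbb G_n(u-\Pi_Ju)+\mathbb G_n\Pi_J(u-v)-\mathbb G_n(v-\Pi_Jv).$$

Outside an event of probability $\sum_{j>J}\pi_j(\eta)$, the first term is at most $(C+1)\eta$ for all such $u$. The supremum of the second has mean at most $2\delta\sqrt{\operatorname{rank}\Pi_J}$. The maximum of the third over $\mathcal V$ converges in law to its Gaussian counterpart, which is small for large $J$, uniformly in $\mathcal V$.

Choosing $J$ and then $\delta$ gives $(\mathrm U_\chi)$, hence (E). If the score sets were Donsker, Theorem 2 would contradict (i).

(iii) Write $g_p=ts+\sum_jg_j(y_j)$, where $\|g_j\|_\infty\le4^{-j}$ and $g_j$ lies in a space of dimension $\kappa4^j$. Discard the terms with $j>J$. Approximate $t$ within $4^{-J}$, and $g_j$ within $4^{j-2J}$ for $j\le J$. The total error is $O(4^{-J})$, and the logarithm of the number of approximants is at most

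$$KJ+\sum_{j\le J}\kappa4^j\log(3\cdot16^{J-j})=O(4^J).\qquad\square$$

## 4. SMOOTH MIXTURE MODELS WITH OR WITHOUT STRUCTURAL PARAMETER

### 4.1. Asymptotic distribution of the LRT statistic

Conditions on normalized scores are hard to check, because their denominators vanish at $p_0$. The next assumption involves no normalization.

**Assumption 4.** *The set $\{g_p\}$ lies in $L^\infty(P)$, and $\log N(u,\{g_p\},\|\cdot\|_\infty)\le Ku^{-\alpha}$ for all $u>0$ and some $\alpha\in(0,1)$.*

**Theorem 3.** *Let Assumptions 3 and 4 hold, and put $\lambda_n^W=\sup_{p\in\mathcal F}Q(\sqrt ng_p)$.*

*(i) If $W$ is bounded on $\mathcal S$, then $\mathbb E\phi(\lambda_n)-\mathbb E\phi(\lambda_n^W)\to0$ for every bounded continuous $\phi$.*

*(ii) If $\mathcal F$ is star-shaped, then $\lambda_n$ converges in distribution in $[0,\infty]$ to $\frac12\sup_{\mathcal S}W_+^2$. In particular, $\lambda_n$ has a finite limit law if and only if $W$ is bounded on $\mathcal S$.*

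*(iii) If $\mathcal S$ is pregaussian and $\mathcal D\ne\emptyset$, then (E) is equivalent to (A).*

Part (ii) makes the necessary condition of [1] sufficient. By Proposition 2, it is false for $\alpha=1$.

It also covers discontinuous limit processes. Take independent uniform signs $s,y_3,y_4,\dots$ and the finite mixtures of $1$ and $1+2^{-j}(s+y_j/\sqrt{\log j})$, $j\ge3$. The entropy is $O(\log^2(1/u))$. Since $\limsup_j|W(y_j)|/\sqrt{\log j}=\sqrt2$, the process $W$ is bounded on $\mathcal S$ and discontinuous at $s$.

The proof rests on the following comparison, established in Section 5.

**Lemma 3.** *Let $T_n\subset L^\infty(P)$ be finite sets of centered functions. Suppose that, for some $\alpha<1$,*

$$\sqrt n\,\mathbb E\max_{T_n}|W|\le K,\qquad\max_{T_n}\|f\|_\infty\le\epsilon_n\to0,\qquad\log N(u,T_n,\|\cdot\|_\infty)\le Ku^{-\alpha}.$$

*Then, for arbitrary real numbers $b_{n,f}$ and every $\phi\in C_b^3(\mathbb R)$,*

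$$\mathbb E\phi\big(\max_{T_n}[S_nf+b_{n,f}]\big)-\mathbb E\phi\big(\max_{T_n}[\sqrt nW(f)+b_{n,f}]\big)\to0.$$

*Proof of Theorem 3.* By the Gaussian zero–one law and Fernique's theorem [13], either $\sup_{\mathcal S}W=\infty$ almost surely or $\mathbb E\sup_{\mathcal S}|W|<\infty$.

(i) The set $\mathcal G=\{tg_p:0\le t\le1,\ p\in\mathcal F\}$ also satisfies the entropy bound. Let $\mathcal G_n$ be nonempty countable subsets of $\{g\in\mathcal G:\|g\|\le C/\sqrt n\}$. Since $\mathcal G$ is relatively compact in $L^\infty(P)$, we have $\epsilon_n:=\sup_{\mathcal G_n}\|g\|_\infty\to0$. With $f_g=\log(1+g)-P\log(1+g)$,

$$\sum_i\log(1+g(X_i))=S_nf_g-n\|g\|^2/2+O(\epsilon_n).$$

For large $n$, the map $g\mapsto f_g$ is $4$-Lipschitz in $L^\infty$, and $g\mapsto f_g-g$ is $2\epsilon_n$-Lipschitz in $L^2$. The Sudakov–Fernique inequality gives

$$\sqrt n\,\mathbb E\sup_{\mathcal G_n}|W(f_g-g)|\le4\epsilon_nC\,\mathbb E\sup_{\mathcal S}|W|\to0.$$

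Apply Lemma 3 to sufficiently large finite subsets of $\{f_g:g\in\mathcal G_n\}$. For $\phi\in C_b^3$ we obtain

$$\mathbb E\phi\Big(\sup_{\mathcal G_n}\sum_i\log(1+g(X_i))\Big)-\mathbb E\phi\Big(\sup_{\mathcal G_n}Q(\sqrt ng)\Big)\to0.\tag{4.1}$$

First let $\mathcal G_n$ consist of the $g_p$ with $p\in\mathcal F_0$ and $\|g_p\|>C/\sqrt n$, rescaled to norm $C/\sqrt n$. By concavity, a positive log-likelihood ratio stays positive under this rescaling. So (4.1) gives

$$\limsup_n\mathbb P\Big(\sup_{p\in\mathcal F_0,\ \|g_p\|>C/\sqrt n}L_n(p)>0\Big)\le\mathbb P\big(C\sup_{\mathcal S}W-C^2/2\ge-1\big).\tag{4.2}$$

The right side tends to $0$ as $C\to\infty$. The same bound localizes $\lambda_n^W$.

Next take $\mathcal G_n=\{g_p:p\in\mathcal F_0,\ \|g_p\|\le C/\sqrt n\}$ in (4.1), and let $C\to\infty$. This proves (i) for smooth $\phi$. The general case follows because $0\le\lambda_n^W\le\frac12\sup_{\mathcal S}W_+^2$ is tight.

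(ii) Here $\lambda_n^W$ increases to $\frac12\sup_{\mathcal S}W_+^2$. If this is finite, apply (i). Otherwise, (2.6) holds along segments for every finite subset of $\mathcal S$, and so $\lambda_n\to\infty$ in probability, as in [1].

(iii) Assumption 1 follows from (3.1). Assumption 2(iii) follows from (4.2), since $H(p)\le\|g_p\|$. On the cone over $\overline{\mathcal S}$, the function $Q$ is continuous, and it is negative outside a random ball. So (A), (2.1) and (3.1) give $\lambda_n^W\to\lambda$ almost surely. Conclude by (i) and Theorem 1. □

### 4.2. Application to smooth kernels

Let $\theta=(\gamma,z)$ range over a compact box in $\mathbb R^k$. Suppose that $p_0>0$, and that $p_\gamma(x|z)/p_0(x)$ and its derivatives in $\theta$ up to order $k+1$ are bounded uniformly in $(x,\theta)$.

Cut the box into $O(\epsilon^{-k})$ cells of side at most $\epsilon$, and use Taylor's formula in each cell. Every mixture ratio then lies within $K\epsilon^{k+1}$ of a ball of radius $K$ in one subspace of dimension $O(\epsilon^{-k})$. Therefore

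$$\log N(u,\{g_p\},\|\cdot\|_\infty)=O\big(u^{-k/(k+1)}\log(1/u)\big).$$

So Assumption 4 holds for every set of such mixtures, with $\gamma$ known or unknown. If the number of components is bounded, it is enough that the ratio be bounded and uniformly Hölder in $\theta$.

For example, take Student kernels with fixed degrees of freedom $\nu$, location $z$, and scale $\gamma$ bounded away from $0$. Their derivatives are $O((1+|x|)^{-\nu-1})$, and every mixture $p_0$ is bounded below by a multiple of the same function. Theorem 3 then applies for any true mixing distribution. It needs no identifiability or linear independence condition, and no analogue of Assumptions 8 and 12 of [1].

Assumption 4 excludes Gaussian and Poisson kernels, for which one uses Theorems 1 and 2. Without Assumption 4, we do not characterize convergence when $W$ is bounded but discontinuous.

## 5. PROOFS

**Proof of Lemma 1.** We may take $L=1$ and $\mathcal H$ finite. Let $\zeta$ be Bernoulli with mean $q$. For finitely many pairs $(b_j,t_j)$,

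$$\mathbb E\max_j[b_j+(\zeta-q)\phi(t_j)]=\max_{j,l}\big[qb_j+(1-q)b_l+q(1-q)(\phi(t_j)-\phi(t_l))\big].$$

If $t_j<t_l$, the bracket is at most $\max(b_j,b_l)$, a value attained by a diagonal pair. If $t_j\ge t_l$, the bracket does not decrease when $\phi$ is replaced by the identity. So this replacement does not decrease the expectation.

Let $\zeta_1,\dots,\zeta_N$ be independent Bernoulli variables with mean $q=n/N$, independent of the sample. Treating one coordinate at a time, as in the Rademacher case [13, Th. 4.12], we get

$$\mathbb E\max_f\sum_{i\le N}(\zeta_i-q)\phi(f(X_i))\le\mathbb E\max_f\sum_{i\le N}(\zeta_i-q)f(X_i).\tag{5.1}$$

With $B=\sum_i\zeta_i$,

$$\sum_i(\zeta_i-q)f(X_i)=\sum_i\zeta_i(f(X_i)-Pf)+(B-n)Pf-qS_Nf.$$

As $N\to\infty$, the right side of (5.1) thus differs from $\mathbb Em_B(\mathcal H)$ by at most $\sqrt n\sigma(\mathcal H)+o(1)$. The same holds for the left side and $\mathbb Em_B(\phi\circ\mathcal H)$.

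For any class, $k\mapsto m_k$ is nonnegative and nondecreasing by Jensen's inequality, and it is subadditive. Also $\mathbb E\lceil B/n\rceil\le2$, and $\mathbb P(B\ge n)\ge1/2$ because an integer binomial mean is a median. Hence $m_n/2\le\mathbb Em_B\le2m_n$, and the lemma follows. □

**Proof of Lemma 2.** Write $\sigma_n=\sigma(\mathcal H_n)$, $Y_n=Y_n(\psi_n)$ and $Z_n=\sup_fS_n\psi_n(\tau f)$. Both $Y_n$ and $Z_n$ are nonnegative. By Lemma 1,

$$\mathbb EZ_n\le8m_n(\tau\circ\mathcal H_n)+o(1).\tag{5.2}$$

If no observation falls in $\{\sup f>c\}$, then $Y_n\le Z_n$. So (2.3) is sufficient.

Conversely, let $Y_n\to0$ in probability. Suppose first that $nP(\sup f>c)>\eta>0$ along a subsequence. Each set $\{f>c\}$ has probability at most $\sigma_n^2/c^2=o(1/n)$. So some finite union $A_n$ of these sets satisfies $nP(A_n)\to\eta$. For $x\in A_n$, choose measurably $f_x\in\mathcal H_n$ with $f_x(x)>c$.

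By Chebyshev's inequality and the bound $nP(|f|>c)\le n\sigma_n^2/c^2$,

$$\sup_f\mathbb P\Big(\sum_{j=2}^n\psi_n(f(X_j))-nP\psi_n(\tau f)<-c/4\Big)\to0.$$

Hence the expected number of indices $i$ with $X_i\in A_n$ and

$$\sum_{j\ne i}\psi_n(f_{X_i}(X_j))-nP\psi_n(\tau f_{X_i})<-c/4$$

is $nP(A_n)o(1)=o(1)$. Since $\psi_n(f_x(x))\ge c/2$, we get $\liminf\mathbb P(Y_n\ge c/4)\ge1-e^{-\eta}$ along the subsequence. This is a contradiction.

Suppose next that $m_n(\tau\circ\mathcal H_n)>\eta>0$ along a subsequence. Adding one function to a class containing $0$ raises $m_n$ by at most $\sqrt n\sigma_n$. So we may pass to finite subclasses containing $0$ with $m_n(\tau\circ\mathcal H_n)\to\eta$. This only decreases $Y_n$. By (5.2) and (F3), $\mathbb EZ_n^2\le K$.

Let $\chi(t)=\min\{1,(-2t/c-1)_+\}$. For $M>0$, put $\theta=\psi_n-M\chi$ on $[-c,c]$. The inverse of $\theta$ is increasing and $2$-Lipschitz, and $|\theta(\tau t)|\le(2+2M/c)|t|$. For fixed $M$, Lemma 1 therefore gives

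$$\eta\le8\,\mathbb E\sup_fS_n\theta(\tau f)+o(1).$$

We have $nP\chi(f)\le4n\sigma_n^2/c^2\to0$. If $f(X_i)\ge-c$ for all $i$, then $\tau f\le f$ on the sample, so

$$S_n\theta(\tau f)\le\min(Y_n,Z_n)+o(1).$$

Otherwise $\chi(f(X_i))=1$ for some $i$, so $S_n\theta(\tau f)\le Z_n-M+o(1)$. Consequently

$$\eta\le8\,\mathbb E\min(Y_n,Z_n)+8\,\mathbb E(Z_n-M)_++o(1)\le8K/M+o(1).$$

This is false for large $M$. □

**Proof of Proposition 1.** Suppose that $\mathcal F$ is star-shaped. If $L_n(p)>0$ and $H(p)>C/\sqrt n$, then by concavity some point of the segment $[p_0,p]$ has $H=C/\sqrt n$ and $L_n\ge0$. Apply (2.5) with $\mathcal K'=\{v\in\mathcal K:\|v\|=2C\}$. The limiting probability is at most $\mathbb P(\max_{\mathcal D}W\ge C)$, which tends to $0$ as $C\to\infty$.

Now suppose Assumption 2(ii). Since $(y-b')_+\le(y-b)_+^2/(b'-b)$ for $b'>b$, we may enlarge $b$ so that $b>0$ and $P(\log M_r-b)_+\le r^2/16$ for small $r$. Put $c=e^{b/2}-1$ and

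$$Z_n(r)=\sup_{H(p)<r}S_n(h_p\wedge c),\qquad T_n(r)=\sum_i(\log M_r(X_i)-b)_+.$$

If $H(p)<r$, then $\log(p/p_0)\le2(h_p\wedge c)+(\log M_r-b)_+$. Also $P(h_p\wedge c)\le-H^2(p)/2$. Hence

$$\sup_{r/2\le H(p)<r}L_n(p)\le2Z_n(r)+T_n(r)-nr^2/4.\tag{5.3}$$

Fix $R\ge1$, let $m=\lfloor R^2/r^2\rfloor$, and let $r\to0$. The compactness in Assumption 1 gives

$$\sup_{H(p)<r}P(h_p-c)_+\le c^{-1}\sup_{H(p)<r}Ph_p^21_{h_p>c}=o(r^2).$$

So $Z_m(r)\le\frac12\sup_{H(p)<r}\mathbb G_mu_{m,p}+o(1)$. By (2.5), there is an $x$, not depending on $R$, such that $\mathbb P(Z_m(r)\le xR)\ge1/2$ for small $r$. Chebyshev's inequality and (F3) then give

$$\mathbb EZ_m(r)\le xR+\sqrt{2R^2+4(c+1)\mathbb EZ_m(r)}.$$

Hence $\mathbb EZ_m(r)\le KR$, with $K$ independent of $R$. By subadditivity, $\mathbb EZ_n(r)\le4Knr^2/R$ for $n\ge m$.

Fix $R\ge128K$. There is then $r_1>0$ such that, for $R/\sqrt n\le r\le r_1$, the variable $2Z_n(r)+T_n(r)$ has mean at most $nr^2/8$. By (F3) and Assumption 2(ii), its variance is $O(nr^2)$. So (5.3) is positive with probability $O(1/(nr^2))$.

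For $C\ge R$, sum over $r=2^jC/\sqrt n\le r_1$, $j\ge1$. The range $C/\sqrt n\le H<r_1/2$ contributes $O(C^{-2})$. The remaining range is covered by the first part of Assumption 2(ii). □

**Proof of Lemma 3.** We may assume $\epsilon_n\ge1/n$. We drop the index $n$ from $T_n$ and $b_{n,f}$.

**Step 1: a tree.** For $A\subset T$, let $\Delta(A)$ be $\sqrt n$ times its $L^2$ diameter. The majorizing measure theorem [15, Th. 2.4.1] gives nested partitions, starting from $\{T\}$, with at most $2^{2^k}$ cells at level $k$ and

$$\max_f\sum_k2^{k/2}\Delta(A_k(f))\le K\sqrt n\,\mathbb E\max_TW\le K.\tag{5.4}$$

Here $A_k(f)$ is the cell of level $k$ containing $f$. Refine level $k$ by the sup-norm partitions with at most $2^{2^j}$ cells, $1\le j\le k$, that the entropy bound provides. We obtain nested partitions that satisfy (5.4) and have at most $2^{3\cdot2^k}$ cells, each of sup-norm diameter at most

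$$e_k=\min(2\epsilon_n,K2^{-k/\alpha}).$$

Stop at a level where all cells are singletons.

Let $\rho=\sum_k(2^ke_k)^{1/2}$. Since $\alpha<1$, dominated convergence gives $\rho\to0$. Also $\rho\ge\max(\epsilon_n,n^{-1/2})$ for large $n$. For a cell $A$ of level $k$, define $\beta_A$ by

$$1/\beta_A=\rho^{1/2}2^{-k/2}\Delta(A)+(2^{-k}e_k)^{1/2}.$$

Along every branch $(A_k)$ of the tree,

$$\sum_k\frac{2^k}{\beta_{A_k}}\le K\rho^{1/2},\qquad\sum_k\beta_{A_k}e_k\le\rho,\qquad\sum_k\beta_{A_k}\Delta(A_k)^2\le K\rho^{-1/2}.\tag{5.5}$$

**Step 2: nested soft maxima.** For $y\in\mathbb R^T$, put $\Phi_{\{f\}}(y)=y_f+b_f$ at the leaves. At the other cells put

$$\Phi_A=\beta_A^{-1}\log\sum_{B\text{ child of }A}e^{\beta_A\Phi_B}.$$

Let $\Phi$ be the function at the root. The first bound in (5.5) gives

$$0\le\Phi(y)-\max_f(y_f+b_f)\le K\rho^{1/2}.\tag{5.6}$$

Let primes denote derivatives in the direction $a(x)=(f(x))_{f\in T}$. The weights $q_B=e^{\beta_A(\Phi_B-\Phi_A)}$ sum to one and do not depend on $x$. With $D_B=\Phi_B'-\Phi_A'$,

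$$\Phi_A'=\sum_Bq_B\Phi_B',\qquad\Phi_A''=\sum_Bq_B(\Phi_B''+\beta_AD_B^2),$$

$$\Phi_A'''=\sum_Bq_B(\Phi_B'''+3\beta_AD_B\Phi_B''+\beta_A^2D_B^3).$$

Each $\Phi_A'$ is a convex combination of the functions in $A$. So $|D_B|\le e_k$ when $A$ has level $k$, and $nPD_B^2\le\Delta(A)^2$. Induction on the tree and (5.5) give, uniformly in $y$,

$$|\Phi'|\le\epsilon_n,\qquad nP(\Phi')^2\le K,\qquad\Phi''\ge0,\qquad nP\Phi''\le K\rho^{-1/2},\qquad|\Phi'''|\le3\rho\,\Phi''.$$

By the last inequality, $\Phi''$ changes by a factor of at most $e^{3\rho}$ between $y$ and $y+a(x)$. On that segment we also have $(\Phi')^2\le\Phi'(y)^2+2\epsilon_ne^{3\rho}\Phi''(y)$. Hence $F=\phi\circ\Phi$ satisfies, uniformly in $y$,

$$nP\sup_{0\le t\le1}|F''(y+ta)|\le K\rho^{-1/2},\qquad nP\sup_{0\le t\le1}|F'''(y+ta)|\le K\rho^{1/2}.\tag{5.7}$$

**Step 3: interpolation.** Regard $S_m$ and $W$ as independent vectors in $\mathbb R^T$. Let $\nu(t)$ be an independent Poisson process of rate one. Since $Pa=0$, the first bound in (5.7) gives $|\mathbb EF(S_{m+1})-\mathbb EF(S_m)|\le K\rho^{-1/2}/n$. Therefore

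$$|\mathbb EF(S_{\nu(n)})-\mathbb EF(S_n)|\le K(n\rho)^{-1/2}\le K\rho^{1/2}.$$

We now interpolate between infinitely divisible laws, in the manner of [11]. Put $V_t=S_{\nu(t)}+\sqrt{n-t}\,W$. For $0<t<n$,

$$\frac d{dt}\mathbb EF(V_t)=\mathbb E\,P\big[F(V_t+a)-F(V_t)-F'(V_t)-\tfrac12F''(V_t)\big].$$

By (5.7), this is at most $K\rho^{1/2}/n$ in absolute value. Integrating over $[0,n]$ gives $|\mathbb EF(S_{\nu(n)})-\mathbb EF(\sqrt nW)|\le K\rho^{1/2}$. Together with (5.6), this proves the lemma. □
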